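# Stable-Sketch Revisited: A Short Proof of the Error Bound, with Its Implicit Assumptions Made Explicit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stable-Sketch finds heavy items in data streams using counters that decay at random. Its main guarantee bounds the probability of underestimating an item that stays in its bucket after entering it. We show that this guarantee is false as printed. Its original derivation relies on three further assumptions: the item is recorded on its first arrival, it outnumbers the other arrivals hashed to its bucket, and arrivals are uniform, which we formalize as uniformly random order. Under these assumptions, we prove the original inequality with one short induction and a telescoping sum, without the approximations of the original derivation. The same argument shows that the expected error is then at most one count. Examples show that none of the three assumptions can simply be omitted.

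## KEYWORDS

sketch, heavy items, error bound, random order, level crossings

## 1 INTRODUCTION

Finding frequent items is a basic task in stream processing, where there is rarely enough memory to count every item. Stable-Sketch, due to Li and Patras [1], keeps one candidate item in each bucket of a small table. Colliding arrivals wear down the candidate's counter, with a probability that decreases in both the counter and the bucket's *stability*.

The main theorem of [1, Theorem 4.2] concerns a heavy item $f$ that is never evicted after entering a bucket. It asserts that, for small $\beta>0$,

$$\Pr\{V(f)-\hat V(f)\ge\lceil\beta N\rceil\}\le\frac{\ln V(f)+\varphi}{\beta N\ln S}.\tag{1}$$

Here $V(f)$ and $\hat V(f)$ are the true and estimated frequencies, $N$ is the stream length, $S$ is the stability of the bucket, and $\varphi\approx0.577$ is the Euler–Mascheroni constant.

### 1.1 Motivation

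There are two reasons to revisit this bound.

(i) **An involved derivation:** The argument in [1, Appendix B.2] conditions on the number of collisions and on the final counter. It then approximates the distribution of the number of collisions, splits a sum, discards a term in a limit, and approximates a harmonic number.

(ii) **Missing assumptions:** That argument uses three assumptions absent from the theorem's statement. Without them, the left side of (1) can equal $1$ while the right side is below $0.04$ (Appendix B.3.1). The literal statement therefore has no proof, and our target is (1) with those assumptions restored.

### 1.2 Contributions

We consider a random-order stream and an item that is recorded on its first arrival, is never evicted, and outnumbers the other arrivals hashed to its bucket. In this setting, we first give a **short, exact proof** of (1), for every sketch size, every frequency and every $\beta>0$. It needs no assumption on the hash functions and no outside result beyond Markov's inequality. Second, we obtain a **stronger conclusion**: the expected error is at most $1$, and $\varphi$ can be replaced by $1/4$. Lastly, we give **counterexamples** when any one of the three restored assumptions is omitted.

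## 2 PROBLEM STATEMENT

Appendix A lists the symbols.

**Data Stream:** Fix the hash functions and a collection of $N$ arrivals, each carrying a key. The stream is in *random order* if all $N!$ orders of these arrivals are equally likely. Random hash functions and streams of independent, identically distributed keys reduce to this model by conditioning on the hash functions and the frequencies.

**Estimation Error:** Fix an item $f$ with frequency $n=V(f)\ge1$. Its estimate $\hat V(f)$ is the counter of the bucket holding it, or $0$ if there is none. The error at the end of the stream is $\Delta=n-\hat V(f)$. The item is *heavy* if $n>\theta N$ for a chosen threshold $\theta$, which our proof does not use.

**Assumptions:** A *rival* for a bucket is an arrival that hashes to that bucket and has a key other than $f$. Let $\mathcal A$ be the event that the following all hold.

- *Admission:* $f$ enters a bucket $B$ on its first arrival.
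- *Retention:* $f$ is never evicted from $B$.
- *Load:* the total number $G$ of rivals for $B$ is less than $n$.

Retention is the stated assumption of [1]. The others occur in its Appendix B.2, as follows.

| Assumption | Where it occurs in [1] |
|---|---|
| Admission | The estimate is written as $V(f)$ minus the number of decrements, so no copy of $f$ is lost before entry. |
| Load | The proof divides by $V(f)-G$ and sums over $G\le V(f)-1$. It later neglects the range $G>V(f)/2$, which we cover. |
| Random order | Packets are assumed to be uniformly distributed. No formal model is given, and random order is our formalization. Appendix B.3.3 treats another reading. |

In (1) we take $S$ to be the final stability of $B$, and we condition on its value. Stability never decreases while $f$ stays, so this choice makes the right side smallest. The formula requires $S\ge2$.

## 3 STABLE-SKETCH DESIGN

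We recall the algorithm of [1].

### 3.1 Data Structure

There are $m$ rows of $u$ buckets, with one hash function per row. Each bucket stores a key, a counter $V$ and a stability $S$. Initially all buckets are empty, with $V=S=0$.

### 3.2 Basic Operations

An arrival examines its hashed bucket in each row in turn, stopping as soon as Case 1 or Case 2 applies.

*Case 1:* The bucket is empty. The arrival stores its key there and sets $V=S=1$.

*Case 2:* The bucket holds the arrival's key. Both $V$ and $S$ increase by one.

*Case 3:* All $m$ buckets hold other keys. The arrival selects the first with the smallest counter and decrements that counter with probability $1/(VS+1)$, using a fresh coin. If the counter reaches zero, the arrival evicts the stored key, stores its own, sets $V=1$, and replaces $S$ by $\max(S-1,0)$.

Buckets never become empty again. Hence, while $f$ is recorded, every copy of $f$ reaches its bucket and increments its counter.

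Moreover, $S\ge V-1$ always holds. It holds when a key enters, Case 2 preserves it, and a decrement without eviction lowers only $V$. Consequently,

$$\text{a rival that meets counter value }v\text{ decrements it with probability at most }\frac1{v(v-1)+1},\tag{2}$$

whatever the other rows contain.

## 4 MATHEMATICAL ANALYSIS

We recall that the error is one-sided, state the error bound, and then examine its assumptions.

### 4.1 No Over-estimation Error

**THEOREM 4.1** ([1]). *For every stream and every item $f$, we have $\hat V(f)\le V(f)$.*

PROOF. See Appendix B.1. □

### 4.2 Error Bound of Stable-Sketch

**THEOREM 4.2.** *Let the stream be in random order, and let $s\ge2$ satisfy $\Pr\{\mathcal A,\,S=s\}>0$. Then*

$$\mathbb E[\Delta\mid\mathcal A,\,S=s]\le\min\Big\{1,\ \frac{\ln V(f)+1/4}{\ln s}\Big\}.\tag{3}$$

*In particular, for every $\beta>0$,*

$$\Pr\{V(f)-\hat V(f)\ge\lceil\beta N\rceil\mid\mathcal A,\,S=s\}\le\frac{\ln V(f)+\varphi}{\beta N\ln s}.\tag{4}$$

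PROOF. See Appendix B.2. □

The idea is that the counter value met by an arrival does not depend on that arrival's own key. To learn what a rival meets, we may therefore turn it into a copy of $f$. Copies of $f$ are easy to count: each pushes the counter up, so two of them meet the same value only if a decrement occurs in between.

### 4.3 Role of the Assumptions

Retention alone does not imply (1). Furthermore, (4) fails if any one of admission, random order or load is omitted. Appendix B.3 gives the examples, which play no part in the proof.

## 5 RELATED WORK

**Sketches with Counter Decay:** HeavyGuardian [2] and HeavyKeeper [3] decrement counters with a probability exponentially small in their value. Cuckoo Heavy Keeper [4] uses this rule as an admission filter. The plan of counting decrements and applying Markov's inequality is used in [3] and [1], and we keep it. What changes is how the expected number of decrements is bounded. We know of no derivation of (1) other than that of [1].

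**Sketches on Random Streams:** Ben Mazziane, Vinay Kumar and Marfoq [5] analyze Elastic Sketch under independent, identically distributed arrivals. They use Markov chains to find the limiting behavior of its counters. The eviction rule there is different, and their results are asymptotic in the stream length.

**Proof Techniques:** Both ingredients of our induction are classical. Adding one element to a set and using its symmetry with the others underlies backwards analysis [6] and the sampling lemma of Gärtner and Welzl [7]. Balancing upward and downward crossings of a level is standard in queueing theory [8]. We combine them for this sketch, without invoking any theorem from those works.

## 6 CONCLUSIONS

Under random order, admission, retention and load, Stable-Sketch loses at most one count of an item in expectation, and the error bound of [1] follows from a single induction. These assumptions are real restrictions. In particular, admission and load may fail for many heavy items when memory is tight, and Theorem 4.2 says nothing about those items.

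## A DEFINITION OF SYMBOLS

| Symbol | Meaning |
|---|---|
| $N$ | stream length |
| $n=V(f)$, $\hat V(f)$ | true and estimated frequency of $f$ |
| $\Delta$ | final error $n-\hat V(f)$ |
| $B$, $S$, $G$ | the bucket of $f$, its stability, and its number of rivals |
| $\mathcal A$ | the event that admission, retention and load hold |
| $D_v$ | number of decrements of $f$'s counter from $v$ to $v-1$ |

## B MATHEMATICAL ANALYSIS

### B.1 No Over-estimation Error

PROOF OF THEOREM 4.1. The counter of $f$ starts at $1$ on an arrival of $f$. It increases only on later arrivals of $f$, by one each time. □

### B.2 Error Bound of Stable-Sketch

**LEMMA B.1.** *Start from any reachable state in which bucket $B$ holds $f$. Process in random order a collection of $r$ copies of $f$, $b\le r+1$ rivals for $B$, and any number of other arrivals. For $v\ge2$, let $D_v$ count the decrements of $B$'s counter from $v$ to $v-1$ before any eviction of $f$. Then*

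$$\mathbb E[D_v]\le\frac b{r+1}\cdot\frac1{v(v-1)}.$$

PROOF. We use induction on $b$, for all $r$ and $v$ at once. If $b=0$, there are no decrements. Otherwise, put $w=v(v-1)$. Say that an arrival *sees* $v$ if, just before it is processed, $f$ has not been evicted and its counter equals $v$.

Fix a rival $x$. Consider a second run, with the same order and coins, in which the key of $x$ is changed to $f$. The runs agree until $x$ arrives, so $x$ sees $v$ in both or in neither.

In the second run, each copy of $f$ that sees $v$ raises the counter to $v+1$. Between two such copies, the counter must fall from $v+1$ to $v$. So at most $1+D'_{v+1}$ copies see $v$, where the prime refers to the second run. That run has $r+1$ copies of $f$ and $b-1$ rivals, so $\mathbb E[D'_{v+1}]\le1/w$ by induction. Its $r+1$ copies, including $x$, are equally likely to see $v$. Hence

$$\Pr\{x\text{ sees }v\}\le\frac{1+1/w}{r+1}.$$

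By (2), a rival that sees $v$ decrements the counter with probability at most $1/(w+1)$. Summing over the $b$ rivals gives

$$\mathbb E[D_v]\le b\cdot\frac{1+1/w}{r+1}\cdot\frac1{w+1}=\frac b{(r+1)w}.\qquad\square$$

PROOF OF THEOREM 4.2. If $n=1$, then $\Delta=0$ on $\mathcal A$. Let $n\ge2$, and condition on any history through the second arrival of $f$ that is compatible with $\mathcal A\cap\{S=s\}$.

The counter of $f$ now equals $2$, since an earlier decrement would have evicted it. The remaining arrivals are in random order and include $n-2$ copies of $f$ and some number $b\le n-1$ of rivals. Put $\lambda=b/(n-1)\le1$ and $D=\sum_{v\ge2}D_v$. Lemma B.1 gives

$$\mathbb E[D]\le\lambda\sum_{v\ge2}\frac1{v(v-1)}=\lambda.$$

Let $R$ be the event that $f$ is not evicted later. On $R$ the stability grows by exactly $n-2$ more, so, given our history, $R$ coincides with $\mathcal A\cap\{S=s\}$. On $R$ we have $\Delta=D$. Off $R$ we have $D\ge1$, because the counter must fall from $2$ to $1$ before an eviction. Therefore

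$$\mathbb E[\Delta\mathbf 1_R]\le\lambda-\Pr(R^c)\le\lambda\Pr(R),\qquad\text{that is,}\qquad\mathbb E[\Delta\mid R]\le\lambda\le1.$$

Each unit of the final stability comes from one of the $n$ copies of $f$ or from one of the at most $n-1-b$ rivals in the history. Thus $s\le n+(n-1-b)\le n(2-\lambda)$, and

$$\lambda\ln s\le\ln n+\lambda(1-\lambda)\le\ln n+\tfrac14.$$

Averaging over histories proves (3). Since $\Delta\ge0$ and $1/4<\varphi$, Markov's inequality gives (4). □

### B.3 Role of the Assumptions

All examples use a single bucket, so $m=u=1$.

*B.3.1 Retention Alone Is Not Enough.* Let $101$ copies of a key $g$ be followed by $10^7$ copies of $f$. Nothing can evict $f$ once it enters, so the stated assumption of [1] holds surely. Entry takes $101$ successful decrements, so at least $100$ copies of $f$ go uncounted. From the first arrival of $f$ onwards, the stability is at least $100$. For $\beta=100/N$, the left side of (1) is $1$, while the right side is at most

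$$\frac{\ln10^7+\varphi}{100\ln100}<0.04.$$

*B.3.2 Omitting One Assumption.*

**Admission.** Put three copies of $g$ and $n\ge3$ copies of $f$ in random order. Condition on $f$ entering at some time, staying, and ending with $S=2$. This event has positive probability: the copies of $g$ may come first, and $f$ may enter on its last arrival. Since $\hat V(f)\le S+1$, we have $\Delta\ge n-3$. For $\beta N=\sqrt n$ and large $n$, the left side of (4) is $1$, while the right side tends to $0$.

**Random order.** Take $k$ copies of $f$, then $2k^2$ copies of $g$, then enough copies of $f$ to make $n=3k^2$. For each fixed $j$, the decrement probability after $j$ decrements is $1/(k(k-j)+1)\sim k^{-2}$. The number of decrements therefore converges in distribution to a Poisson variable of mean $2$. Eviction needs $k$ decrements, so $\Pr(\mathcal A)\to1$, and $S=n$ on $\mathcal A$. For $\beta N=2$, the left side of (4) tends to $1-3e^{-2}>0.59$, while the right side tends to $1/2$.

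**Load.** Put $n\ge3$ copies of $f$ and $G$ distinct other keys in random order. Here $f$ is heavy for thresholds $\theta<n/(n+G)$. Condition on admission, retention and $S=n-1$.

If $\ell$ rivals precede the first $f$, that copy enters with stability $0$ with probability $1-2^{-\ell}$. Describe the rest of the run by its pattern of copies and rivals and its coin outcomes, and weight it by the product of its coin probabilities. The weights of runs without eviction are summable, since each decrement probability is at least $1/n^2$. All placements of the copies are equally likely. Hence, as $G\to\infty$, the conditional law tends to the normalized weights.

Suppose the last copy of $f$ leaves the counter at $c\le n$, and put $p_v=1/(v(n-1)+1)$. Waiting at value $v$ and then leaving it has total weight $\sum_{j\ge0}(1-p_v)^jp_v=1$. So the continuations that end at a given $v\in\{1,\dots,c\}$ have total weight

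$$\sum_{j\ge0}(1-p_v)^j=v(n-1)+1.$$

The values $v\ge n-1$ carry an $O(1/n)$ share of this weight, uniformly in $c$. Take $\beta N=2$, and let first $G$ and then $n$ tend to infinity. The left side of (4) tends to $1$, while the right side tends to $1/2$.

*B.3.3 Another Reading of Uniformity.* The calculation in [1] uses uniformity to postulate that, given $G$, a rival sees each counter value with probability at most $1/(n-G)$. This is a claim about the algorithm's state, whereas Lemma B.1 needs only an assumption on the input.

If one grants that postulate, together with admission and retention, even the lemma is unnecessary. In the range $G\le n/2$ that [1] keeps, (2) gives

$$\mathbb E[\Delta]\le\frac G{n-G}\sum_{v\ge2}\frac1{v(v-1)}\le1.$$

Also $S\le n+G\le3n/2<e^{\varphi}n$, so (1) again follows from Markov's inequality.
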